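# Optimal time and space bounds for the matrix representation of vine copula structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfeifer and Kovács build the matrix of a vine on $n$ variables from its cherry tree sequence with $O(n^3)$ comparisons if the clusters are sorted, and with $O(n^3\log n)$ otherwise. We show that the optimal orders are $n^2\log n$ and $n^3$. The lower bounds hold for randomized algorithms on uniformly random vines, even if a small constant fraction of the entries may be wrong. They rest on a structural result: in almost every vine, each tree has only $O(\log n)$ nodes that are not leaves. We also determine how far the matrix can be compressed. With constant-time access to every entry, its $(\frac12+o(1))n^2\log n$ bits can be reduced to $n^2/2+n^2/(\log n)^{\Theta(1)}$ bits, and a second term of this form is necessary.

## 1. Introduction and related work

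A vine copula assembles a multivariate distribution from pair copulas, which are arranged on a sequence of trees (Bedford and Cooke, 2002). In Aas et al. (2009) such models were fitted to financial returns. In Müller and Czado (2017) they were taken to very high dimensions, and in Vatter and Nagler (2025) a model is selected among many uniformly sampled structures. In software the structure is usually kept in the triangular matrix of Morales-Nápoles (2011), see Dißmann et al. (2013).

A vine can also be described by a sequence of cherry trees (Kovács and Szántai, 2016). Pfeifer and Kovács (2022) proved that a perfect elimination ordering of the vine determines its matrix, and they gave an algorithm that fills the matrix from the cherry trees. It makes $(n-1)n(n+4)/6$ comparisons on sorted clusters and $O(n^3\log n)$ on unsorted ones. We know of no better bound, and of no lower bound beyond the size of the output.

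In Joe, Cooke and Kurowicka (2011) a vine is generated from an ordering and a binary array of about $n^2/2$ bits. This is shorter than the matrix by a factor of $\log n$, but the entries of the matrix then have to be recovered by a recursion through earlier columns.

The present paper finds the limits in both directions. Building the matrix takes $\Theta(n^2\log n)$ steps on sorted clusters and $\Theta(n^3)$ steps on unsorted ones. The algorithm is simple, and the work lies in the lower bounds. For storage, we show that the asymptotic length of the binary array and the constant access time of the matrix can be had together, and we bound the necessary overhead from below.

The two-level layout with table lookup that we use is a standard method of succinct data structures (Jacobson, 1989; Blelloch and Farzan, 2010). A similar question for order types was studied by Cardinal et al. (2018). The new ingredient here is a way of cutting a vine matrix into pieces that can be decoded separately. Our lower bound on storage is a reduction to a theorem of Pătraşcu and Viola (2010), and it uses the balancing method of Knuth (1986).

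The paper has six sections. The second collects definitions and known results, and the third describes random vines. The fourth deals with building the matrix and the fifth with storing it. The last one concludes.

## 2. Preliminaries

This section has two subsections, one on vines and one on the models of computation. Logarithms are to base 2.

### 2.1 Vines and their matrices

**Definition 1.** A *(regular) vine* on $V=\{1,\dots,n\}$ is a sequence of trees $T_1,\dots,T_n$ with the following properties.

- The nodes of $T_k$ are $k$-element subsets of $V$, the *clusters of level $k$*. The nodes of $T_1$ are all the singletons.
- The nodes of $T_{k+1}$ correspond bijectively to the edges $AB$ of $T_k$, through $AB\mapsto A\cup B$. We call $A$ and $B$ the *children* of $A\cup B$.
- For $k\ge2$, adjacent nodes of $T_k$ have a common child.

The edge $AB$ has the *separator* $A\cap B$ and the *conditioned pair* $A\triangle B$. The tree $T_n$ consists of the single node $V$.

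The trees, given with their clusters and separators, form the *cherry tree sequence*. The *chordal graph* of $T_k$ joins two variables if they lie in a common cluster of level $k$.

**Definition 2.** An ordering $r_1,\dots,r_n$ of $V$ is a *perfect elimination ordering* of the vine if, in each of its chordal graphs, the later neighbours of every $r_i$ form a clique. An *ordered vine* is a vine with such an ordering.

We read the ordering backwards, and put $x_v=r_{n+1-v}$ and $P_v=\{x_1,\dots,x_v\}$. A *descent* is a sequence of clusters, ending in a singleton, in which each cluster is a child of the one before.

The following description is known in other terminology (Morales-Nápoles, 2011; Joe, Cooke and Kurowicka, 2011; Cooke, Kurowicka and Wilson, 2015).

**Theorem 1.** *Every vine has exactly $2^{n-1}$ perfect elimination orderings. The ordered vines with a given ordering are produced, each exactly once, as follows. Start from $C(1,1)=\{x_1\}$. For $v=2,\dots,n$ choose a descent*
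$$P_{v-1}=S(v,v-1)\supset S(v,v-2)\supset\dots\supset S(v,1)$$
*in the vine already built on $P_{v-1}$, and put $S(v,0)=\emptyset$. Add the clusters*
$$C(v,k)=S(v,k-1)\cup\{x_v\},\qquad 1\le k\le v,$$
*and for $k<v$ join $C(v,k)$ to $S(v,k)$ in $T_k$.*

**Proof.** The cases $n\le2$ are clear. For $n\ge3$, the chordal graph of $T_{n-1}$ lacks exactly one edge, namely the conditioned pair of $T_{n-1}$. So $x_n$ must belong to this pair.

Take either member of the pair as $x_n$. It lies in one node of $T_{n-1}$. If it lay in two nodes or in a non-leaf node of some $T_k$ with $k\le n-2$, it would lie in two nodes of $T_{k+1}$. By downward induction it lies in exactly one node of each of $T_1,\dots,T_{n-1}$, and that node is a leaf. Hence its neighbours form a clique in every chordal graph.

Deleting these leaves gives a vine on $P_{n-1}$, whose chordal graphs are the induced subgraphs. By the common child condition, the former neighbours of the leaves form a descent from $P_{n-1}$. Conversely, attaching leaves along any such descent gives a vine. Induction on $n$ completes the proof. $\square$

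In particular, there are $2^{\binom{n-1}{2}}$ vines with a given ordering. For $k\ge2$ the children of $C(v,k)$ are $C(v,k-1)$ and $S(v,k-1)$.

**Definition 3.** For $1\le k<v\le n$, let $a(v,k)$ be the element of $S(v,k)\setminus S(v,k-1)$. The *matrix* of the ordered vine is the lower triangular matrix with diagonal $r_1,\dots,r_n$ that has $a(v,k)$ in row $n+1-k$ and column $n+1-v$.

The edge from $C(v,k)$ to $S(v,k)$ has the separator $S(v,k-1)$ and the conditioned pair $\{x_v,a(v,k)\}$. So this is the matrix built by Pfeifer and Kovács.

**Example 1.** Their running example has the matrix
$$\begin{bmatrix}4\\5&1\\1&5&2\\2&3&5&3\\3&2&3&5&5\end{bmatrix}.$$
The first column records the descent $1235\supset123\supset23\supset3$. The children of $1235$ are $123$ and $235$, and both have the child $23$. We may therefore replace $123$ by $235$ in the descent, which exchanges the entries $5$ and $1$. Only two trees change. In $T_3$ the leaf $234$ gets a new neighbour, and in $T_4$ the leaf $1234$ becomes $2345$. Section 4.2 uses many independent exchanges of this kind.

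### 2.2 Models of computation

**Definition 4.** A *presentation* of an ordered vine consists of the ordering and the adjacency lists of the trees. The nodes of each tree are numbered arbitrarily, and neighbours are listed by increasing number. Each node carries its cluster as an array, and each edge carries its separator as an array. The presentation is *sorted* if all these arrays are increasing.

Upper bounds refer to a random access machine with words of $w=\Theta(\log n)$ bits, where we may assume $w\ge2\log n$. In the lower bound on storage only the number of words read by a query is counted. We will use the following result, stated as in Theorem 1 of Pătraşcu (2009).

**Theorem 2** (Pătraşcu and Viola, 2010). *Let $w\ge\log N$. A data structure that stores an arbitrary string of $N$ bits, and returns the number of ones in any prefix by reading $t$ words of $w$ bits, needs at least $N+N/w^{O(t)}$ bits.*

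## 3. Graphical structure of random regular vines

By Theorem 1, a uniformly random ordered vine is obtained from a uniformly random ordering and one fair coin for each step of each descent. At $C(u,j)$ the coin decides whether the descent keeps $x_u$ and moves to $C(u,j-1)$, or drops $x_u$ and moves to $S(u,j-1)$. All vines have equally many perfect elimination orderings, so the underlying vine is uniform too.

**Theorem 3.** *In a uniformly random ordered vine, for $1\le k\le u<v\le n$,*
$$\mathbb P\big(S(v,k)=C(u,k)\big)=2^{-(u-k)}\prod_{i=u+1}^{v-1}\big(1-2^{-(i-k)}\big).$$

**Proof.** Fix $u$ and $k$, and denote the probability by $p_v$. The descent of $u+1$ starts at $C(u,u)$. It reaches $C(u,k)$ exactly if it keeps $x_u$ in its first $u-k$ steps. So $p_{u+1}=2^{-(u-k)}$.

Let $v>u$. With probability $2^{-(v-k)}$ the descent of $v+1$ keeps $x_v$ down to level $k$, and then it misses $C(u,k)$. Otherwise it drops $x_v$ by moving to $S(v,i)$ for some $i\ge k$, where $i$ depends only on its own coins.

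Given $i$ and the vine on $P_{v-1}$, the cluster $S(v,i)$ is the position on level $i$ of a random descent from $P_{v-1}$. The descent of $v+1$ continues from there with fresh coins. Its position on level $k$ therefore has the same conditional law as $S(v,k)$. Hence $p_{v+1}=(1-2^{-(v-k)})p_v$. $\square$

**Theorem 4.** *Let $L=\lceil3\log n\rceil$. With probability at least $1-1/n$, every $S(v,k)$ with $k\ge1$ equals $C(u,k)$ for some $u\le k+L$. In that case each tree of the vine has at most $L+1$ nodes that are not leaves.*

**Proof.** By Theorem 3, a given pair $(v,k)$ fails with probability at most $\sum_{j>L}2^{-j}\le n^{-3}$. There are fewer than $n^2$ pairs. If none fails, then for $u>k+L$ the only neighbour of $C(u,k)$ is $S(u,k)$. $\square$

**Remark 1.** A uniformly sampled vine thus resembles a C-vine, in which each tree has at most one non-leaf. There are only $2^{O(\log^2n)}$ unlabelled trees with at most $n$ nodes and at most $L+1$ non-leaves. Hence almost all vines share $2^{O(n\log^2n)}$ sequences of unlabelled trees, which are the tree-equivalence classes of Morales-Nápoles (2011). In contrast, the number of non-isomorphic vines is $2^{(1/2+o(1))n^2}$.

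## 4. Building the matrix from a cherry tree sequence

We first give the algorithm, and then prove that it is optimal up to a constant factor for both kinds of input.

### 4.1 Edge-wise algorithm

**Algorithm 1.** Edge-wise matrix building method

> **Input:** A presentation of an ordered vine.
>
> 1. Write the ordering on the diagonal, and tabulate the map $x_v\mapsto v$.
> 2. For each $k$ and each edge $AB$ of $T_k$, with separator $S$:
>    - find the element of $A\setminus S$ and the element of $B\setminus S$;
>    - if these are $x_u$ and $x_v$ with $u<v$, set $a(v,k):=x_u$.
>
> **Output:** The matrix.

**Theorem 5.** *Algorithm 1 builds the matrix with $O(n^2\log n)$ comparisons and steps on sorted presentations, and with $O(n^3)$ on arbitrary ones.*

**Proof.** The conditioned pairs of $T_k$ are the sets $\{x_v,a(v,k)\}$ with $v>k$, and $a(v,k)\in P_{v-1}$. So the output is correct. There are $\binom n2$ edges, and it remains to bound the cost of finding $A\setminus S$.

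Sorted arrays $A$ and $S$ agree before the position of the extra element and disagree from there on. Binary search finds this position in $O(\log n)$ steps.

For unsorted arrays, find the median $\mu$ of $S$ in linear time (Blum et al., 1973). If $A$ has more elements below $\mu$ than $S$ has, keep the elements below $\mu$ in both arrays. Otherwise keep those above $\mu$. Repeat until $S$ is empty. The size of $S$ at least halves each time, so the total cost is $O(n)$. $\square$

### 4.2 Lower bounds

A *probe* reads one element of one cluster array. All other work is free, including reading the ordering, the adjacency lists and the separators.

A *random sorted presentation* shows a uniformly random ordered vine, with the nodes of each tree numbered uniformly and independently. A *random unsorted presentation* is obtained from it by shuffling each cluster array uniformly and independently.

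**Theorem 6.** *There is a constant $c>0$ with the following property. Suppose that a possibly randomized algorithm makes at most $cn^2\log n$ probes on a random sorted presentation, or at most $cn^3$ probes on a random unsorted presentation. Then with probability $1-o(1)$ its output differs from the matrix in at least $cn^2$ entries.*

By Theorem 4, most nodes are leaves, and each leaf is a known separator together with one unknown variable. We will show that few of these variables can be located, and that the remaining information does not determine the exchanges of Example 1.

**Proof.** Our estimates are uniform over algorithms. We may therefore fix the random choices of the algorithm and take it to be deterministic. We also assume that it never repeats a probe. Let $n$ be large, and put
$$m=\lceil n/2\rceil,\quad N=n-m,\quad K=m-L,\quad \ell=\lceil\sqrt n\,\rceil,\quad h=\lceil N/100\rceil,\quad \tau=4(L+1).$$
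Put $q=\lfloor h\log n/10\rfloor$ in the sorted case and $q=\lfloor hn/1000\rfloor$ in the unsorted case.

Call an index $v$ *late* if $v>m$. Split $\{1,\dots,n\}$ into at most $\ell$ *blocks*, each consisting of at most $\ell$ consecutive integers. Let $\mathcal K$ be the set of even $k$ with $n/4\le k<K$. Then $|\mathcal K|\ge n/10$.

*Step 1: independent exchanges.* Let $E$ be the event that $S(v,K)\subseteq P_m$ for all late $v$. For $j\ge K$, the index $u$ with $S(v,j)=C(u,j)$ depends only on the coins of steps that end on levels $\ge K$. So these coins determine $E$.

Fix these coins, the ordering and the vine on $P_m$, and suppose that $E$ holds. Then all $S(v,j)$ with $j\ge K$ are fixed. Below level $K$, the late descents are independent random descents in the fixed vine on $P_m$. In particular, $C(v,j)$ is a leaf whenever $v$ is late and $j\le K$.

For $k\in\mathcal K$, call a late $v$ *exchangeable* if $S(v,k-1)$ is the common child of the two children of $S(v,k+1)$. Two of the four ways of making two steps from $S(v,k+1)$ end in that cluster. So the late indices are exchangeable independently, each with probability $1/2$.

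With probability $1-o(1)$, the following hold for all $k\in\mathcal K$.

- **(a)** $E$ occurs, and $S(v,k+1)$ takes at most $L+1$ values as $v$ runs through the late indices.
- **(b)** At least $N/3$ indices are exchangeable.
- **(c)** Every cluster of the vine on $P_m$ with at least $n/5$ elements meets every set of $\ell$ consecutive integers in $V$.

Indeed, (a) follows from Theorem 4 and (b) from the Chernoff bound. The ordering is independent of the coins, so each $C(u,j)$ is a uniformly random $j$-element set. Hence (c) fails with probability at most $n^3(4/5)^\ell$.

Now fix $k\in\mathcal K$. Condition on the following data, and assume that they satisfy (a)–(c):

- the ordering and the vine on $P_m$;
- all $S(v,j)$ with $v$ late and $j\ne k$;
- the presentations of all trees other than $T_k$ and $T_{k+1}$;
- the node numbers and arrays of the clusters contained in $P_m$.

For exchangeable $v$, the cluster $S(v,k)$ is one of the two children of $S(v,k+1)$, chosen by a fair bit $\beta_v$. These bits are independent, and $\beta_v$ can be read from $a(v,k)$. For the other $v$ the cluster $S(v,k)$ is determined.

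Call the $2N$ remaining node numbers of $T_k$ and $T_{k+1}$ *slots*. A slot holds $C(v,k)$ or $C(v,k+1)$ for a late $v$, its *owner*. The assignment $\pi$ of owners consists of two independent uniform bijections.

The *type* of a slot is the pair formed by its neighbour and its separator. By (a), each of the two trees has a fixed list of at most $\tau$ possible types. The types of the slots determine all the information that the algorithm gets for free. The *block* of a slot is the block that contains $y=x_v$, where $v$ is the owner.

In the unsorted case, the array of a slot arises by applying a uniformly random permutation, its *shuffle*, to the sorted separator followed by $y$. The vector $\beta$, the assignment $\pi$ and the shuffles are independent.

*Step 2: few slots are hit.* In the unsorted case, call a probe into a slot a *hit* if it returns $y$.

In the sorted case, let the separator be $s_1<\dots<s_d$, and put $s_0=0$ and $s_{d+1}=n+1$. Position $i$ of the array holds $s_{i-1}$ if $y<s_{i-1}$, holds $s_i$ if $y>s_i$, and holds $y$ otherwise. Call the probe of position $i$ a *hit* if the block of the slot meets $[s_{i-1},s_i]$.

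In both cases, the type, block and shuffle of a slot determine whether a probe is a hit. If it is not a hit, they also determine the answer.

Let $J$ be the set of slots hit during the first $q$ probes into slots. We claim that
$$\mathbb P(|J|\ge h)\le2^{-\Omega(n)}.\tag{1}$$

Consider the sorted case, and fix $\beta$. We describe $\pi$ by recording:

- the types of all slots;
- for each of the first $q$ probes into slots, whether the block lies to the left of $[s_{i-1},s_i]$, lies to its right, or meets it;
- at the first hit on each slot, the value of $y$;
- the owners of the slots outside $J$.

The run can be replayed from this record, so the record determines $\pi$. By (c) we have $s_i-s_{i-1}\le\ell$, so a hit leaves at most $3\ell$ possible values of $y$. Hence at most $\tau^{2N}3^q(3\ell)^jN^{2N-j}$ assignments give $|J|=j$. There are $N!^2\ge(N/e)^{2N}$ assignments in all, and therefore
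$$\mathbb P(|J|\ge h)\le2(e\tau)^{2N}\,3^q\,(3\ell/N)^h.$$
The logarithm of the right side is at most
$$O(n\log\log n)+\Big(\tfrac{\log3}{10}-\tfrac12+o(1)\Big)h\log n,$$
which proves (1) in the sorted case.

Consider the unsorted case, and fix $\beta$ and $\pi$. At most $2q/k\le h/2$ slots receive more than $k/2$ of the first $q$ probes. A probe into a slot that was probed at most $k/2$ times before is a hit with conditional probability at most $2/k$. If $|J|\ge h$, then at least $h'=\lceil h/2\rceil$ probes of this kind are hits. This has probability at most
$$\binom q{h'}\Big(\frac2k\Big)^{h'}\le\Big(\frac{2eq}{kh'}\Big)^{h'}\le\Big(\frac{16e}{1000}\Big)^{h'},$$
and (1) follows again.

*Step 3: few hits reveal little.* Fix a set $J_0$ of $h$ slots. Let $D$ consist of the types, blocks and shuffles of all slots, together with the owners of the slots in $J_0$. From $D$ we can replay the algorithm as long as it hits no slot outside $J_0$. Let $g(D)$ be the guess for $\beta$ read from the resulting output. It is chosen in a fixed way wherever the replay fails or an entry is inadmissible.

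Condition on the shuffles and on the owners of $J_0$. This leaves $\beta$ uniform on $\{0,1\}^f$, where $f\ge N/3$. Let $W=W(\beta)$ list

- for each of the two trees, each type and each block, the number of slots with that type and block;
- the bits of the exchangeable owners of $J_0$.

Then $W$ takes at most $(N+1)^{2\tau\ell}2^h=2^{h+o(n)}$ values.

Given $\beta$, the types and blocks on $J_0$ are determined by $W$. On the other slots of each tree they form a uniformly random arrangement of a multiset that is determined by $W$. So the conditional law of $D$ given $\beta$ depends only on the value $z$ of $W$. Denote it by $\mathbb P_z$.

A Hamming ball of radius $h$ in $\{0,1\}^f$ has at most $(eN/h)^h\le(100e)^h$ points. Consequently
$$\mathbb P\big(\operatorname{dist}(g(D),\beta)\le h\big)\le2^{-f}\sum_z\sum_{b\in\{0,1\}^f}\mathbb P_z\big(\operatorname{dist}(g(D),b)\le h\big)\le2^{-N/3+h+o(n)}(100e)^h.$$
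There are at most $(200e)^h$ choices of $J_0$, and $2\cdot100e\cdot200e<2^{19}$. So the probability that some $J_0$ gives a guess within distance $h$ of $\beta$ is at most
$$2^{-N/3+19h+o(n)}=2^{-\Omega(n)}.\tag{2}$$

*Step 4: summing over the rows.* Suppose that the algorithm makes at most $q$ probes into $T_k$ and $T_{k+1}$, and that at most $h$ of its entries $a(v,k)$ are wrong. If $|J|<h$, then any $J_0\supseteq J$ of size $h$ gives a guess within distance $h$ of $\beta$. By (1) and (2), the supposed event has probability $2^{-\Omega(n)}$.

Take a union bound over $\mathcal K$, and add the probability that one of (a)–(c) fails. With probability $1-o(1)$, for every $k\in\mathcal K$, the algorithm either makes more than $q$ probes into $T_k$ and $T_{k+1}$, or makes more than $h$ errors in row $n+1-k$.

These pairs of trees are disjoint. So an algorithm with at most $qn/20$ probes in total makes more than $h$ errors in each of at least $n/20$ rows. The number $qn/20$ has order $n^2\log n$ in the sorted case and $n^3$ in the unsorted case, and $hn/20$ has order $n^2$. $\square$

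**Remark 2.** If the edges carry their conditioned pairs, as in the original representation of Bedford and Cooke, then Algorithm 1 takes $O(n^2)$ steps. That representation and the cherry tree sequence determine each other, but by Theorem 6 the second is strictly more expensive to convert into a matrix.

## 5. Storing the matrix

### 5.1 Panels

In this subsection and the next we assume $x_v=v$. The ordering itself can be kept in a separate array of $O(n\log n)$ bits.

Give the edge of $T_K$ from $C(v,K)$ to $S(v,K)$ the *name* $v$. Thus every edge is named after its end with the larger index, and different edges of $T_K$ have different names. A subtree $Q$ with nodes $C(u_0,K),\dots,C(u_p,K)$, where $u_0<\dots<u_p$, therefore has exactly the edges $u_1,\dots,u_p$.

**Definition 5.** For $1\le s<K$, the *panel of height $s$* of $Q$ is the array of the entries $a(u_i,k)$ with $1\le i\le p$ and $K-s<k\le K$.

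The next theorem shows that a panel can be described without reference to the rest of the matrix.

**Theorem 7.** *Let $Q$ be a subtree of $T_K$ with $p\ge0$ edges.*

1. *For $0\le j<K$, the descendants on level $K-j$ of the nodes of $Q$ form a subtree $Q_j$ of $T_{K-j}$ with $p+j$ edges. The edge names of $Q_j$ include those of $Q$.*
2. *There is a list $\mathcal L(p,s)$, depending only on $p$ and $s$, of at most $2^{ps}\,p!\,2^{O(s^2\log(s+1))}$ arrays over an alphabet of $2p+s(s+1)$ symbols, with the following property. The panel of height $s$ of $Q$ is obtained from one of these arrays by substituting a variable for each symbol.*

We call the arrays of $\mathcal L(p,s)$ *patterns*. Different symbols may receive the same variable.

**Proof.** (1) The $p+1$ nodes of $Q$ correspond to the edges $u_0,\dots,u_p$ of $T_{K-1}$. Adjacent nodes have a common child, so these edges form a subtree. Its nodes are the children of the nodes of $Q$. Repeating the argument proves the claim.

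(2) Put $k_0=K-s+1\ge2$. Consider the diagram formed by the nodes of $Q$ and their descendants on levels $k_0,\dots,K$. Each cluster has two outgoing arrows, one for each child, labelled by the variable that is dropped. On level $k_0$ we keep the arrows and their labels, but not their heads. We build this diagram with symbols in place of labels, and count the choices.

By part 1, the portion consisting of $C(u_0,K)$ and its descendants has $s(s+1)/2$ clusters. So it has $2^{O(s^2\log(s+1))}$ possible shapes. Give each of its $s(s+1)$ arrows a symbol of its own.

Now take $i=1,\dots,p$ in turn. The cluster $S(u_i,K)$ is one of the $i$ earlier nodes of $Q$. From there the descent of $u_i$ follows $s$ arrows of the diagram built so far, which can be done in $2^s$ ways. Their labels are $a(u_i,K),\dots,a(u_i,k_0)$, so their symbols give column $i$ of the pattern.

The new clusters of the diagram are $C(u_i,k)$ for $k_0\le k\le K$. Such a cluster has an arrow labelled $u_i$ to $S(u_i,k-1)$, and an arrow labelled $a(u_i,k-1)$ to $C(u_i,k-1)$. The path just chosen determines all the heads that are kept. It also supplies symbols for all these labels except $u_i$ and $a(u_i,k_0-1)$, and for these two we introduce new symbols.

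Step $i$ thus involves at most $i2^s$ choices and two new symbols. $\square$

We also need a standard fact on trees.

**Theorem 8.** *For every integer $r\ge1$, the edges of a tree with $p$ edges can be partitioned into at most $p/r+1$ subtrees with fewer than $2r$ edges each.*

**Proof.** Root the tree. While at least $r$ edges remain, take a deepest node with at least $r$ edges below it. Each branch at this node has at most $r$ edges. Collect branches until they have at least $r$ edges in total, and cut them off as one part. What remains is a tree. The final remainder is the last part. $\square$

### 5.2 A compressed matrix

**Theorem 9.** *Every ordered vine on $n$ variables can be stored in*
$$\frac{n^2}2+O\!\left(\frac{n^2\log\log n}{(\log n)^{1/3}}\right)$$
*bits so that any entry of its matrix is returned in constant worst-case time.*

**Proof.** Let $n$ be large, and put $b=\lfloor(\log n)^{1/3}/2\rfloor$ and $H=b\lceil\log n\rceil$. For each multiple $K$ of $H$ with $2H\le K<n$, the *band* $K$ consists of the entries $a(v,k)$ with $K-H<k\le K<v$. An entry outside all bands has $k\le H$ or $v-k<H$. We store these $O(nH)$ entries explicitly.

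*Large panels.* For each band $K$, partition $T_K$ by Theorem 8 with $r=H^2$. The panels of height $H$ of the parts are the *large panels*, and they partition the band. By Theorem 7, a large panel contains $O(H^2)$ different variables. We store these in its *dictionary*, with $O(\log n)$ bits each.

*Small panels.* Take a large panel with subtree $Q$. For each $j=0,b,2b,\dots,H-b$, partition $Q_j$ by Theorem 8 with $r=b^2$. The panels of height $b$ of the parts are its *small panels*. By part 1 of Theorem 7 they cover the large panel.

For a small panel with $p$ columns we store $p$ and the index of its pattern in $\mathcal L(p,b)$. For each symbol we also store the position of the substituted variable in the dictionary of the large panel. If the variable is not in the dictionary we store a dummy value, which no query will use. Since $p<2b^2$, this takes $pb+O(b^2\log H)$ bits.

*Pointers.* The data of a large panel, including its small panels, are kept in one contiguous area of $H^{O(1)}$ bits. A pointer within the area has $O(\log H)$ bits. For each column of the large panel and each $j$, the area contains a pointer to the small panel that covers it, and the position of the column in that panel.

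For each band $K$ and each $v>K$, we store the address of the large panel containing column $v$ and the position of the column in it, in $O(\log n)$ bits.

*Tables.* We store the lists $\mathcal L(p,b)$ for $p<2b^2$ once. Since $pb\le(\log n)/4$ and $b^2\log(b+1)=o(\log n)$, they take $n^{1/4+o(1)}$ bits.

*Queries.* To find an entry $a(v,k)$ of a band, follow the pointers to the large panel and then to the small panel. Read the symbol from the pattern, convert it to a dictionary position, and read the variable. Each field involved has $O(\log n)$ bits, so this takes constant time.

*Size.* There are $O(n^2/H^3)$ large panels, with at most $n^2/(2H)$ columns in total. A large panel with $p$ columns gives at most $(H/b)(p+H)$ columns of small panels. So the small panels have at most
$$\frac{n^2}{2b}+O\!\left(\frac{n^2}{bH}\right)$$
columns in total, and by Theorem 8 there are $O(n^2/b^3)$ of them.

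The terms $pb$ therefore add up to at most $n^2/2+O(n^2/H)$. The other data of the small panels, and the pointers to them, take $O(n^2\log H/b)$ bits. The dictionaries and the pointers to large panels take $O(n^2\log n/H)=O(n^2/b)$ bits. Since $\log H=O(\log\log n)$, the bound follows. $\square$

### 5.3 Lower bound

The leading term of Theorem 9 is optimal, because there are $2^{\binom{n-1}2}$ matrices with a given diagonal. We now show that fast access forces a second term.

**Theorem 10.** *Any data structure for the matrices of ordered vines on $n$ variables that returns each entry by reading at most $t\ge1$ words needs at least*
$$\frac{n^2}2+\frac{n^2}{(\log n)^{O(t)}}-O(n^{3/2}\log n)$$
*bits in the worst case. This holds even if the diagonal is fixed.*

**Proof.** We place a string of nearly $n^2/2$ bits in a vine so that its prefix sums can be read from single entries.

Arrange the variables on a line in the order $\dots,x_5,x_3,x_1,x_2,x_4,\dots$. For $u\ge2$ the set $P_u$ is then an interval with ends $x_u$ and $x_{u-1}$.

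Let $I$ be a nonempty interval, and let $x_u$ be its *latest* variable, the one with the largest index. This is an end of $I$. The *offset* of $I$ is $u-|I|$, and it is zero exactly if $I=P_u$.

Deleting an end raises the offset by at most one. Deleting the latest variable keeps a zero offset at zero. It also lowers a positive offset, because in that case $x_{u-1}\notin I$.

Put $d=2\lceil\sqrt n\,\rceil$. For each $v$, start from $P_{v-1}$ and delete ends by the following rules, stopping when one variable is left.

1. In the first $d$ steps, delete the end farther from $x_v$.
2. In the next $d$ steps, delete the latest variable.
3. Make as many *rounds* of $d$ steps as fit. In a round, delete the left end $d/2$ times and the right end $d/2$ times, in an arbitrary order.
4. In the remaining steps, delete the latest variable.

After rule 2 the offset is zero, and each round leads from some $P_j$ to $P_{j-d}$. So every interval that occurs has offset at most $d$.

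We check by induction on $v$ that these sequences are descents. Let $I\subseteq P_{v-1}$ be an interval with offset at most $d$ and latest variable $x_u$. Then $|I|-1\ge u-1-d$, so rule 1 for $u$ gives $I\setminus\{x_u\}=S(u,|I|-1)$. Thus $I=C(u,|I|)$. For $u=1$ this holds by definition.

If $|I|\ge2$, one child of $I$ is therefore $I\setminus\{x_u\}$. If deleting the other end also gives an interval with offset at most $d$, then by the same argument that interval is $C(u,|I|-1)$, the other child. So every prescribed step is allowed. By Theorem 1, every choice of the orders within the rounds defines an ordered vine.

A round records an arbitrary word of length $d$ with $d/2$ ones, where a one stands for a deletion on the left. The variable deleted in step $i$ of the round is an entry of the matrix. It lies among the leftmost $d/2$ or the rightmost $d/2$ variables of $P_j$, and these sets are disjoint because $j>d$. Its position shows which end was deleted, and how often that end has been deleted in the round so far. So this entry determines the number of ones among the first $i$ letters.

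Let $N$ be the total length of all rounds. Then
$$\binom{n-1}2-3dn\le N\le\binom{n-1}2.$$
Given a string of $N$ bits, cut it into words of length $d$. Following Knuth (1986), complement a prefix of each word so that the word gets exactly $d/2$ ones. This is possible because, as the prefix grows, the number of ones moves in unit steps from some value $z$ to $d-z$. Record the resulting words in the rounds.

Store the vine in the given data structure. For each word, store also the location of its round, the length of the complemented prefix, the original number of ones in that prefix, and the number of ones in all earlier original words. These additional data take $O((N/d)\log n)=O(n^{3/2}\log n)$ bits.

Any prefix sum of the original string can now be computed from one matrix entry and $O(1)$ further words. By Theorem 2, the total storage is at least $N+N/w^{O(t)}$ bits. Since $N=n^2/2-O(n^{3/2})$, the claim follows. $\square$

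**Remark 3.** For fixed $\delta>0$, an encoding with $n^2/2+O(n^{2-\delta})$ bits must therefore read $\Omega(\log n/\log\log n)$ words for some entry. This applies in particular to the binary array of Joe, Cooke and Kurowicka, however it is decoded.

## 6. Conclusions

The matrix of a vine can be built from its cherry tree sequence in $O(n^2\log n)$ steps if the clusters are sorted, and in $O(n^3)$ steps otherwise. This improves the two bounds of Pfeifer and Kovács by factors of $n/\log n$ and $\log n$. No further gain beyond a constant factor is possible, even for random vines. The proof rests on the fact that in a typical vine all but $O(\log n)$ nodes of each tree are leaves.

The matrix can be compressed by a factor of $\log n$ without losing constant-time access, and the optimal size is then $n^2/2+n^2/(\log n)^{\Theta(1)}$ bits. Theorems 9 and 10 do not determine the exponent of the logarithm. It remains open whether this exponent can grow linearly with the access time.
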